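# PARTITION-INVARIANT FEDERATED LEARNING: THE COST OF EQUAL PERFORMANCE ON HOMOGENEOUS AND HETEROGENEOUS DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated algorithms such as SCAFFOLD and ISCA have convergence bounds in which data heterogeneity does not appear. Such bounds do not imply that the trained model is equally good on homogeneous and heterogeneous data. We determine, up to logarithmic factors, how many rounds this stronger property costs. Consider $N$ clients, $S$ of them active per round, with exact gradients of $L$-smooth nonconvex losses on $\mathbb R^d$. Let $H=L\Delta/\epsilon$, where $\Delta$ is the initial gap and $\epsilon$ is the target squared gradient norm. For $d\ge H$, the answer is

$$\widetilde\Theta\Big(\frac NS+H+\frac{\sqrt{N\min\{N,d\}}}{S}\,H\Big).$$

Within this budget, we give an algorithm whose sequence of models has *exactly* the same distribution for every partition of the objective among the clients. Below this budget, every algorithm that converges on homogeneous data fails badly: on some objective, it achieves 95% of the possible loss decrease on the homogeneous partition and at most 5% on a heterogeneous one. The lower bound allows randomization, local steps and unlimited messages. In particular, when $d\ge N$, equal performance costs essentially as much as waiting for every client at every gradient step.

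## 1 INTRODUCTION

In distributed and federated learning (D/FL), a server trains a model on data held by many clients, and it reaches only some of them in each round. FedAvg (McMahan et al., 2017) suffers when the clients' data differ. SCAFFOLD (Karimireddy et al., 2020) uses control variables to remove heterogeneity from the convergence bound.

The paper introducing ISCA (Anonymous) observed that SCAFFOLD nevertheless performs very differently on IID and non-IID partitions of one dataset. It asked for a method whose actual performance, as well as its bound, is unaffected by heterogeneity. It proposed ISCA, stated a SCAFFOLD-type rate for it, and reported similar accuracy on the two partitions.

A rate cannot establish this property. A nonconvex objective can have stationary points of very different quality, and the partition may decide which one is found. Gradient descent avoids the problem by waiting for all clients, but then each step takes at least $N/S$ rounds. This leads to the question we study:

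*How many rounds are needed to find a stationary point whose **quality** does not depend on how the data are partitioned?*

### 1.1 MAIN RESULTS AND CONTRIBUTIONS

Write

$$\mathcal T:=\frac NS+H+\frac{\sqrt{N\min\{N,d\}}}{S}\,H.$$

- We develop **P**artition-**I**nvariant **S**tochastic **A**veraging (PISA). It converges in $\widetilde O(\mathcal T)$ rounds, and the law of its trajectory depends only on the global objective (Theorem 1). Every accuracy or loss curve therefore has the same law on all partitions.

- PISA's server computation is exponential. A polynomial-time variant based on one-bit compression is invariant up to total variation $\delta$, at a cost logarithmic in $1/\delta$ (Theorem 2).

- We prove that $\widetilde\Omega(\mathcal T)$ rounds are necessary even to keep the two final losses within $0.9\Delta$ of each other (Theorem 3). Rough agreement of the loss thus costs as much as exact invariance.

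- Up to logarithms and one initial pass over the clients, the rate $(N/S)^{2/3}H$ stated for SCAFFOLD and ISCA is compatible with invariance if and only if $\min\{N,d\}\lesssim N^{1/3}S^{2/3}$ (in the range of Corollary 1).

Table 1: Round complexity with exact local gradients, including initialization. Logarithms are omitted.

| Method | Rounds | Partition-invariant |
|---|---|---|
| SCAFFOLD, ISCA (stated rate) | $N/S+(N/S)^{2/3}H$ | no [a] |
| DASHA-PP, uncompressed | $N/S+H+\sqrt N H/S$ | no [a] |
| Gradient descent with waiting | $NH/S$ | exactly |
| PISA (Theorem 1) | $\mathcal T$ | exactly |
| One-bit PISA (Theorem 2) | $\mathcal T$ | up to $\delta$ |
| Lower bound (Theorem 3) | $\mathcal T$ | even in final loss only |

[a] By Theorem 3, wherever the listed rate is below the lower bound.

### 1.2 RELATED WORK

Recursive gradient estimators (Nguyen et al., 2017; Fang et al., 2018; Li et al., 2021) find stationary points of finite sums with $O(N+\sqrt NH)$ gradients. DASHA-PP (Tyurin & Richtárik, 2023) extends them to partial participation. PISA uses the same recursion with a different averaging rule.

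Peng et al. (2026) prove the matching $\Omega(N+\sqrt NH)$ bound, which is the closest result to our Theorem 3. We borrow their device of hiding signs in a weakly biased table spread over the clients. We also use gated chains, random rotations and smooth progress indicators in the style of Carmon et al. (2020) and Arjevani et al. (2023). Stationarity alone cannot require more than $O(N+\sqrt NH)$ gradients. Our additional factor $\sqrt{\min\{N,d\}}$ comes from comparing two runs on the same objective.

Partition invariance is known for closed-form classifier heads computed from additive statistics (e.g., Turazza et al., 2026). Reproducibility (Impagliazzo et al., 2022; Ahn et al., 2022) compares runs under resampled data or oracle errors, whereas we compare output laws under different decompositions of one objective. Khandelwal et al. (2026) study SCAFFOLD's practical shortfall empirically. We know of no earlier complexity bounds for partition invariance on general nonconvex objectives.

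Our exact estimator solves a problem of Bernoulli-factory type (Keane & O'Brien, 1994). It borrows the idea of gentle collective measurement from quantum information (see Aaronson & Rothblum, 2019), although the algorithm is classical. The one-bit estimator resembles the randomizers of Duchi et al. (2018).

## 2 PROBLEM SETUP

An *instance* is a tuple $(f_1,\dots,f_N)$ of functions on $\mathbb R^d$ with global objective $f=\frac1N\sum_if_i$. Its *homogeneous version* is $(f,\dots,f)$, in which every client has the pooled data distribution.

**Assumption 1** (Smoothness). *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2** (Initial gap). *$f(0)-\inf f\le\Delta$.*

In each of $T$ rounds, a fresh uniformly random set of $S$ clients is active. Each active client $i$ receives a message from the server, makes at most $K$ adaptive queries $x\mapsto(f_i(x),\nabla f_i(x))$, and replies. The server finally outputs $\hat x$. Messages, memory and shared randomness are unrestricted, and all decisions are measurable functions of the available information.

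**Definition 1** ($\delta$-invariance). *An algorithm is $\delta$-invariant if, on any two instances with the same $f$, the laws of $\hat x$ are within total variation distance $\delta$.*

**Notation.** We set $H=L\Delta/\epsilon\ge1$ and $\Lambda=\log(NKd)$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

## 3 PISA: PARTITION-INVARIANT STOCHASTIC AVERAGING

### 3.1 REVIEW OF CONTROL VARIABLES

SCAFFOLD and ISCA use directions of the form $\nabla f_i(x)-u_i+\frac1N\sum_{i'}u_{i'}$. For a uniform client $i$ and a fixed $x$, the mean is $\nabla f(x)$. The fluctuation around the mean still depends on the partition. Invariance requires control of the whole law.

### 3.2 DEVELOPMENT OF PISA

We replace the sample mean by an estimator that retains no information about the input distribution except its mean.

**Proposition 1.** *For $n\ge d$, there is a randomized map $\mathrm{Est}$ with the following property. If $z_1,\dots,z_n$ are IID in the unit ball of $\mathbb R^d$ with mean $\mu$, then the law of $\hat\mu=\mathrm{Est}(z_1,\dots,z_n)$ depends only on $\mu$, and*

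$$\mathbb E\hat\mu=\mu,\qquad \mathbb E\|\hat\mu-\mu\|^2\le 7d/n.$$

One round supplies $S$ IID uniform client indices. The server draws $S$ IID uniform labels from $[N]$ and maps the distinct labels to the active clients by a uniformly random injection.

**Algorithm 1** PISA

**Input:** number of steps $J$, period $P$, sweep length $\ell$, batch size $n$. Set $x^0=0$.

For $j=0,\dots,J-1$:

1. If $P$ divides $j$, perform a *sweep*: collect the gradients $\nabla f_i(x^j)$ for $\ell$ rounds. If some client never appears, stop and output $0$. Otherwise set $v^j=\nabla f(x^j)$.
2. If $P$ does not divide $j$, set $r_j=L\|x^j-x^{j-1}\|$. In $\lceil n/S\rceil$ rounds, obtain IID uniform indices $i_1,\dots,i_n$ and the vectors
$$z_a=\big(\nabla f_{i_a}(x^j)-\nabla f_{i_a}(x^{j-1})\big)/r_j,$$
with $z_a=0$ if $r_j=0$. Set $v^j=v^{j-1}+r_j\,\mathrm{Est}(z_1,\dots,z_n)$.
3. Set $x^{j+1}=x^j-v^j/(2L)$.

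**Output:** $\hat x$ drawn uniformly from $x^0,\dots,x^{J-1}$.

### 3.3 CONVERGENCE OF PISA

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $K\ge2$. Take*

$$J=\lceil8H\rceil,\quad P=\lceil\sqrt{N/d}\rceil,\quad \ell=\lceil (N/S)\log(4NJH)\rceil,\quad n=14dP.$$

*Then Algorithm 1 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ in $O(\mathcal T\log(2NH))$ rounds. The joint law of its iterates and output depends on the instance only through $f$.*

**Communication complexity of PISA.** Up to logarithms, a step uses $dP$ client contacts for estimation and $N/P$ for sweeps. Balancing them gives $\sqrt{Nd}$ when $d<N$. When $d\ge N$, PISA is gradient descent with waiting.

## 4 PISA WITH ONE-BIT COMMUNICATION COMPRESSION

### 4.1 ALGORITHM DESCRIPTION

The estimator of Proposition 1 uses exponentially large matrices. Compression gives an efficient substitute, because the law of a random sign is determined by its mean.

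Fix $\lambda\ge1$. For each sample $z_a$, draw a shared uniform vector $h_a\in\{\pm1\}^d$. The client sends one random sign $s_a$ with mean $\operatorname{clip}(\langle h_a,z_a\rangle/\lambda)$, where $\operatorname{clip}$ truncates to $[-1,1]$. The server uses

$$\mathrm{Est}=\frac\lambda n\sum_{a=1}^n s_ah_a. \tag{1}$$

Sweeps remain uncompressed.

### 4.2 CONVERGENCE ANALYSIS

**Theorem 2.** *In the setting of Theorem 1, let $\delta\in(0,1)$. Use (1) with $\lambda^2=C\log(2NH/\delta)$ and $n=\lceil4\lambda^2dP\rceil$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ after $O(\mathcal T\log(2NH/\delta))$ rounds. On any two instances with the same $f$, the joint laws of the iterates and output are within total variation distance $\delta$.*

## 5 A MATCHING LOWER BOUND

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following holds whenever $N\ge6400$ and $d\ge H\ge C_0\Lambda^4$. Suppose an algorithm uses $T\le c_0\mathcal T/\Lambda^6$ rounds and achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on every homogeneous instance satisfying Assumptions 1 and 2.*

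*Then there is an instance satisfying these assumptions on which the output $\hat x_{\rm het}$, and the output $\hat x_{\rm hom}$ on its homogeneous version, obey*

$$\mathbb P\big(f(0)-f(\hat x_{\rm hom})\ge0.95\Delta\big)\ge0.99,\qquad \mathbb P\big(f(0)-f(\hat x_{\rm het})\le0.05\Delta\big)\ge0.99.$$

*This also holds for any schedule of $S$ clients per round chosen independently of the instance.*

The last sentence covers an initial pass over all clients, as used by ISCA. The two output laws are at distance at least $0.98$, so Theorems 1 and 3 give the following.

**Corollary 1.** *Let $K\ge2$, $N\ge6400$, $d\ge H\ge C_0\Lambda^4$ and $0\le\delta\le0.9$. The least number $T^\star$ of rounds in which a $\delta$-invariant algorithm achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on all instances satisfying Assumptions 1 and 2 obeys*

$$\mathcal T/\Lambda^6\lesssim T^\star\lesssim\mathcal T\Lambda.$$

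**Idea of the proof.** The objective has many stages, each unlocked by a short password. Each password bit tilts a gradient by an angle of about $d^{-1/2}$, and a short chain doubles this angle until it has constant size.

On homogeneous data, the algorithm sees only the tilted direction. It cannot find the direction with the opposite tilt, so every stationary point it can reach has all passwords correct. On heterogeneous data, larger client-specific tilts mask the true one. Learning each password then requires a constant fraction of all clients.

**Small heterogeneity does not help.** The instances responsible for the terms involving $H$ satisfy $\|\nabla f_i-\nabla f\|\lesssim\Lambda^3\sqrt{\epsilon N/d}$ everywhere. For large $d$, this is far below the target gradient norm.

**Stochastic gradients.** The theorem also applies to sampled data with any variance bound $\sigma^2>0$. Let an example $(j,\zeta)$ have loss $f_j(x)+\langle\zeta,x\rangle$, where $\zeta\sim\mathcal N(0,\frac{b\sigma^2}{2d}I)$, and let a query return the average gradient of $b$ fresh examples. Non-IID client $i$ has $j=i$, while IID clients draw $j$ uniformly.

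The non-IID oracle is the exact one plus $\mathcal N(0,\frac{\sigma^2}{2d}I)$ noise. Since $\nabla f_j-\nabla f$ is bounded in our instances, the IID oracle converges to the exact homogeneous one plus the same noise as $b\to\infty$, in total variation and uniformly in $x$. An algorithm can simulate that noise itself. Hence Theorem 3 carries over for large $b$, with an arbitrarily small loss in probability.

## 6 CONCLUSION

Equal performance on homogeneous and heterogeneous data is achievable exactly, and it replaces $\sqrt N$ by $\sqrt{N\min\{N,d\}}$ in the round complexity. For models with more parameters than clients, control variables, compression and polynomially many local steps can save only logarithmic factors over waiting for every client.

These are worst-case results, so they do not contradict similar accuracies on particular benchmarks. Our upper bounds use exact local gradients. The optimal dependence on gradient noise, the case $d<H$, and the logarithmic gap remain open.

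## A THE INVARIANT MEAN ESTIMATOR

*Proof of Proposition 1.* Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $Z=\operatorname{diag}(1,-1)$, and $\gamma_j=Z^{\otimes(j-1)}\otimes X\otimes I^{\otimes(d-j)}$ for $j\in[d]$. These symmetric matrices anticommute and square to $I$. Every nonempty product of distinct $\gamma_j$ has zero diagonal, hence zero trace.

For $\|z\|\le1$, set $\rho(z)=2^{-d}(I+\sum_jz_j\gamma_j)$. Since $(\sum_jz_j\gamma_j)^2=\|z\|^2I$, this matrix is positive semidefinite. Moreover,

$$\operatorname{tr}\rho(z)=1,\qquad \operatorname{tr}(\rho(z)\gamma_j)=z_j,\qquad \operatorname{tr}(\rho(z)\gamma_l\gamma_j)=0\quad(l\ne j). \tag{2}$$

*Construction.* On the $n$-fold tensor power, let $\Gamma_j=\sum_{a=1}^n\gamma_j^{(a)}$, where $\gamma_j^{(a)}$ acts on factor $a$. Let $\varphi$ be the $\mathcal N(0,n)$ density and put $Q_j(y)=\varphi(yI-\Gamma_j)^{1/2}$. Diagonalizing $\Gamma_j$ gives

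$$\int Q_j(y)^2dy=I,\qquad\int yQ_j(y)^2dy=\Gamma_j,\qquad\int y^2Q_j(y)^2dy=\Gamma_j^2+nI. \tag{3}$$

With $Q(y)=Q_d(y_d)\cdots Q_1(y_1)$, the function

$$y\mapsto\operatorname{tr}\Big(Q(y)\,[\rho(z_1)\otimes\cdots\otimes\rho(z_n)]\,Q(y)^\top\Big)$$

is therefore a probability density on $\mathbb R^d$. Draw $Y$ from it and return $\hat\mu_j=e^{(j-1)/(2n)}Y_j/n$.

*Invariance.* The density is affine in each $z_a$. Averaging over the independent inputs replaces the tensor product by $\rho(\mu)^{\otimes n}$. So the law of $Y$ depends only on $\mu$.

*Moments.* For any matrix $O$ and $\tau_l\sim\mathcal N(0,\frac1{4n})$,

$$\int Q_l(y)OQ_l(y)\,dy=\mathbb E\big[e^{\mathrm i\tau_l\Gamma_l}Oe^{-\mathrm i\tau_l\Gamma_l}\big]. \tag{4}$$

Indeed, both sides multiply the block of $O$ between eigenvalues $a,b$ of $\Gamma_l$ by $e^{-(a-b)^2/(8n)}$.

To compute moments of $Y_j$, integrate out $y_d,\dots,y_j$ by (3), and then $y_{j-1},\dots,y_1$ by (4) with independent $\tau_l$. This replaces $\Gamma_j$ in (3) by $\sum_a(U\gamma_jU^*)^{(a)}$, where $U=e^{\mathrm i\tau_1\gamma_1}\cdots e^{\mathrm i\tau_{j-1}\gamma_{j-1}}$. For $l\ne j$,

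$$e^{\mathrm i\tau\gamma_l}\gamma_je^{-\mathrm i\tau\gamma_l}=\cos(2\tau)\gamma_j+\mathrm i\sin(2\tau)\gamma_l\gamma_j,$$

and $\gamma_l\gamma_j$ commutes with $\gamma_{l'}$ for $l'\notin\{l,j\}$. By (2), $\operatorname{tr}(\rho(\mu)U\gamma_jU^*)=\kappa_j\mu_j$, where $\kappa_j=\prod_{l<j}\cos2\tau_l$. Also $(U\gamma_jU^*)^2=I$. Hence

$$\mathbb EY_j=n\mu_j\mathbb E\kappa_j,\qquad\mathbb EY_j^2=2n+n(n-1)\mu_j^2\,\mathbb E\kappa_j^2.$$

We have $\mathbb E\cos2\tau_l=e^{-1/(2n)}$ and $\mathbb E\cos^22\tau_l=e^{-1/n}\cosh(1/n)$. Thus $\hat\mu$ is unbiased. Using $n\ge d$ and $\cosh t\le e^{t^2/2}$,

$$\operatorname{Var}\hat\mu_j\le\frac{2e}n+\mu_j^2\big(e^{d/(2n^2)}-1\big)\le\frac{2e+\mu_j^2}n.$$

Summing over $j$ gives at most $(2ed+1)/n\le7d/n$. $\square$

## B CONVERGENCE ANALYSIS FOR ALGORITHM 1

**Lemma 1** (Descent). *Suppose that on IID inputs in the unit ball, $\mathrm{Est}$ has total variance at most $V$ and bias of norm at most $b$, where $2P(V+Pb^2)\le1$. With $J,\ell$ as in Theorem 1, $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$.*

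*Proof.* Some sweep fails with probability at most $JNe^{-\ell S/N}\le1/(4H)$. Since $\|\nabla f(0)\|^2\le2L\Delta$, failure contributes at most $\epsilon/2$. Failure depends only on participation in sweep rounds, so we may condition on success without changing the other randomness.

Let $e^j=v^j-\nabla f(x^j)$, and let $j_0\le j$ be the latest sweep. Then $e^j$ is a sum of fewer than $P$ estimation errors. Splitting them into martingale differences and biases gives

$$\mathbb E\|e^j\|^2\le2(V+Pb^2)\sum_{i=j_0+1}^j\mathbb Er_i^2\le\frac1P\sum_{i=j_0+1}^j\mathbb Er_i^2.$$

Each $r_i$ occurs for at most $P$ values of $j$, so $\sum_{j<J}\mathbb E\|e^j\|^2\le L^2\sum_{j<J}\mathbb E\|x^{j+1}-x^j\|^2$. Smoothness with stepsize $1/(2L)$ gives (Li et al., 2021, Lemma 2)

$$f(x^{j+1})\le f(x^j)-\frac{\|\nabla f(x^j)\|^2}{4L}-\frac L2\|x^{j+1}-x^j\|^2+\frac{\|e^j\|^2}{4L}.$$

Summing yields $\frac1J\sum_{j<J}\mathbb E\|\nabla f(x^j)\|^2\le4L\Delta/J\le\epsilon/2$. $\square$

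*Proof of Theorem 1.* By Assumption 1, $\|z_a\|\le1$. Proposition 1 gives $V=1/(2P)$ and $b=0$, so Lemma 1 applies.

Given the earlier $x$'s and $v$'s, the law of $v^j$ depends only on $f$. This is clear for sweeps, whose failure probability does not depend on the instance. For other steps it follows from Proposition 1, since $r_j\mathbb Ez_a=\nabla f(x^j)-\nabla f(x^{j-1})$. Induction proves invariance.

Sweeps take $\lceil J/P\rceil\ell\lesssim\mathcal T\log(2NH)$ rounds. Other steps occur only if $d<N$. In that case $n\le28\sqrt{Nd}$, so they take at most $J\lceil n/S\rceil\lesssim\mathcal T$ rounds. $\square$

*Proof of Theorem 2.* We may assume $d<N$, since otherwise (1) is never used. For $\|z\|\le1$, put $D_z=\langle h,z\rangle-\lambda\operatorname{clip}(\langle h,z\rangle/\lambda)$. Hoeffding's inequality gives $\mathbb P(|D_z|>t)\le2e^{-(\lambda+t)^2/2}$. Integrating,

$$\mathbb E|D_z|\le2e^{-\lambda^2/2},\qquad\mathbb ED_z^2\le4e^{-\lambda^2/2}.$$

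Since $\mathbb Ehh^\top=I$, the bias of (1) is $-\mathbb E[hD_z]$. Applying Cauchy–Schwarz in each unit direction gives $b^2\le4e^{-\lambda^2/2}$. The variance is at most $\lambda^2d/n\le1/(4P)$. For large $C$, we have $b^2\le1/(4P^2)$ and $4Jne^{-\lambda^2/2}\le\delta$. Lemma 1 applies, and the round count follows as above.

Compare the algorithm with an ideal process that replaces every $z_a$ by its mean $\mu$. The law of that process depends only on $f$. Given $h_a$, the means of $s_a$ in the two processes differ by $|D_\mu-\mathbb E_zD_z|/\lambda$. So the laws of $(h_a,s_a)$ are within total variation distance $2e^{-\lambda^2/2}$. Coupling the at most $Jn$ samples in order puts the algorithm within $\delta/2$ of the ideal process. The triangle inequality completes the proof. $\square$

## C PROOF OF THE LOWER BOUND

### C.1 THE HARD INSTANCE

**Parameters.** Choose constants $C_1,\dots,C_4$ in order, each sufficiently large. Then choose $c_1$ sufficiently small and $C_0$ sufficiently large. Set

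$$k=\lceil C_1\Lambda\rceil,\qquad R=C_2\Lambda,\qquad W=C_3\Lambda^2,\qquad\eta_j=2^{j-m}\quad(j\in[m]),$$

where $m\ge1$ is determined by $C_4\Lambda^3/d\le\eta_1^2<4C_4\Lambda^3/d$. Such an $m$ exists because $d\ge C_0\Lambda^4$, and $m\le\Lambda$ because $\eta_1\ge d^{-1/2}$.

Fix $\nu\in[N^{-1/2},1/40]$ such that $N(1+\nu)/2$ is an integer, and set

$$A=\frac{\eta_1}\nu,\quad n_0=\Big\lfloor\frac1{500\nu^2}\Big\rfloor,\quad B=\Big\lceil\frac{n_0}S\Big\rceil,\quad M_0=\Big\lfloor\frac{c_1H}{(1+A)\Lambda^4}\Big\rfloor,\quad M=100M_0.$$

Until §C.3, assume $M_0\ge1$ and $T\le M_0B$. A run then involves at most $e^{2\Lambda}$ points, counting queries and the output.

Write $x=(p_1,\dots,p_M,z)$ with $p_s\in\mathbb R^k$ and $z\in\mathbb R^D$. Our choices give $D=d-Mk\ge d/2$ and $km\le d/4$.

**Random data.** Independently for each *stage* $s\in[M]$, draw:

- a uniform orthonormal family $(e_{slj},e'_{slj})_{l\in[k],j\in[m]}$ in $\mathbb R^D$;
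- independent uniform signs $\theta_{sl}$, $l\in[k]$;
- independently for each $l$, a uniform vector $(\xi_{isl})_{i\in[N]}\in\{\pm1\}^N$ subject to $\frac1N\sum_i\xi_{isl}=\nu\theta_{sl}$.

**Scalar functions.** Fix smooth nondecreasing functions, each constant near $+\infty$ and near $-\infty$, as follows:

- $\phi$ is odd, $\phi(r)=r$ for $|r|\le\frac34$, and $\phi=1$ on $[1,\infty)$.
- $g=0$ on $(-\infty,1]$ and $g=1$ on $[2,\infty)$.
- $\Phi=0$ on $(-\infty,-2]$, $\Phi'\ge3$ on $[-1,2]$, and $\Phi$ is constant on $[3,\infty)$.
- $\psi=0$ on $(-\infty,\frac14]$ and $\psi(r)=(99+r)/100$ on $[\frac12,1]$.

Put $\phi_R(r)=4R\phi(r/(4R))$, which equals $r$ for $|r|\le3R$. Put $\chi(z)=1-g(\|z\|/R)$.

**Stage weights.** Define

$$q_s=\frac1k\sum_l\theta_{sl}\phi(p_{sl}),\qquad\beta_s=\frac\pi2\big(1-g(4q_s-1)\big),\qquad w_s=\sin^2\beta_s\prod_{r<s}\cos^2\beta_r.$$

Thus $\beta_s=\pi/2$ if $q_s\le\frac12$, and $\beta_s=0$ if $q_s\ge\frac34$. Also $\sum_sw_s\le1$.

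**Chains.** Suppress the indices $s,l$. Let $a_j=\langle e_j,z\rangle$, $y_j=\langle e_j',z\rangle$ and $\varsigma_j=\phi(4y_j/\eta_j)$. Define

$$G_j=g\big(a_j+\eta_j^2\varsigma_j\phi_R(y_j/\eta_j)\big)\cdot\begin{cases}\Phi\big(a_{j+1}+\eta_{j+1}^2\varsigma_j\phi_R(y_{j+1}/\eta_{j+1})\big),&j<m,\\ \Phi\big(\varsigma_m\phi_R(p_{sl})\big),&j=m.\end{cases}$$

These functions do not depend on $\theta$ or $\xi$. The unscaled instance is

$$f_i(x)=\frac{\|x\|^2}2-W\sum_s\psi(q_s)-\chi(z)\sum_sw_sE_{is}, \tag{5}$$

$$E_{is}=\sum_l\Big[3(a_{sl1}+A\xi_{isl}y_{sl1})+\sum_{j=1}^mG_{slj}\Big].$$

The average $f$ is obtained by replacing $A\xi_{isl}$ with $\eta_1\theta_{sl}$.

### C.2 PROPERTIES OF THE INSTANCE

**Lemma 2** (Regularity). *Each $f_i$ is $L_0$-smooth with $L_0=C(1+A)\Lambda^2$. Moreover, $f(0)=0$ and*

$$f(x)\ge-W\big(1+\#\{s:q_s\ge\tfrac14\}\big). \tag{6}$$

*In particular, $f(0)-\inf f\le\Delta_0:=1.01WM$.*

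*Proof.* Since $\eta_{j+1}=2\eta_j$ and $\eta_m=1$, the arguments of $g$ and $\Phi$ in $G_j$ have first and second partial derivatives $O(R)$. So $G_j$ is bounded, with first partials $O(R)$ and second partials $O(R^2)$. Within a stage, each $G_j$ uses at most four orthonormal coordinates, and each coordinate occurs in at most two terms. Hence, on $\|z\|\le2R$, the value, gradient and Hessian of $E_{is}$ have norm $O((1+A)\Lambda^2)$.

We next bound the derivatives of the weights independently of $M$. Let $\omega\in\mathbb R^{M+1}$ be the unit vector with $\omega_s=\sin\beta_s\prod_{r<s}\cos\beta_r$ and last entry $\prod_r\cos\beta_r$. Write $\omega=(\sin\beta_1,\cos\beta_1\,\tilde\omega)$ and differentiate along a direction $h$ in $\beta$-space. Since $\tilde\omega\perp\tilde\omega'$, we have $\|\omega'\|^2\le h_1^2+\|\tilde\omega'\|^2$. By induction, $\|\omega'\|\le\|h\|$. Differentiating again,

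$$\|\omega''\|\le h_1^2+2|h_1\sin\beta_1|\,\|h\|+|\cos\beta_1|\,\|\tilde\omega''\|.$$

Unrolling gives $\|\omega''\|\le\|h\|^2+2\|h\|\sum_s|h_s\omega_s|\le3\|h\|^2$. As $w_s=\omega_s^2$,

$$\sum_s|w_s'|\le2\|h\|,\qquad\sum_s|w_s''|\le8\|h\|^2. \tag{7}$$

Each $\beta_s$ and $\psi(q_s)$ depends only on the block $p_s$, and has bounded gradient and Hessian. So (7) holds up to constants along directions in $x$-space, and $\sum_s\psi(q_s)$ has bounded Hessian. The first two derivatives of $\chi$ are bounded as well. The product rule gives $L_0$.

Finally, $f(0)=0$ by substitution. On $\|z\|\le2R$, we have $|\frac1N\sum_iE_{is}|\le C(km+\sqrt kR)\le W$. Since $\psi(q_s)\le1$, this gives (6). $\square$

To describe what the homogeneous run sees, again suppress $s,l$ and set

$$u_j=e_j+\theta\eta_je_j',\qquad v_j=\theta e_j'-\eta_je_j,\qquad b_j=\langle u_j,z\rangle\quad(j\le m),\qquad b_{m+1}=\theta p_{sl}.$$

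Within a stage, all the $u$'s and $v$'s are orthogonal, with norms in $[1,\sqrt2]$. Let $\bar f$ be (5) with $E_{is}$ replaced by

$$\bar E_s=\sum_l\Big[3b_{sl1}+\sum_{j=1}^mg(b_{slj})\Phi(b_{sl,j+1})\Big].$$

The function $\bar f$ depends only on $\theta$ and the $u$'s.

**Lemma 3.** *We have $f=\bar f$ on the open set*

$$\mathcal U=\{\|z\|>2R\}\cup\{|\langle v_{slj},z\rangle|<\eta_1/10\text{ for all }s,l,j\}.$$

*Proof.* If $\|z\|>2R$, then $\chi=0$. Otherwise, the identity $(1+\eta_j^2)\theta y_j=\eta_jb_j+\langle v_j,z\rangle$ gives

$$\Big|\frac{\theta y_j}{\eta_j}-\frac{b_j}{1+\eta_j^2}\Big|<\frac1{10}. \tag{8}$$

Thus $|y_j/\eta_j|\le3R$, and $\phi_R(y_j/\eta_j)=y_j/\eta_j$ for every $j$. The linear terms of $f$ and $\bar f$ agree, so it remains to show $G_j=g(b_j)\Phi(b_{j+1})$.

If $b_j\ge0.7$, then (8) gives $\theta y_j/\eta_j\ge\frac14$. So $\varsigma_j=\theta$, and the equality follows. For $j=m$ we also use $\Phi\circ\phi_R=\Phi$.

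If $b_j<0.7$, write $r_-=\max\{-r,0\}$. By (8) and $\eta_j\le1$, the argument of $g$ in $G_j$ is at most

$$a_j+\eta_j|y_j|=b_j+2\eta_j(\theta y_j)_-\le b_j+(b_j)_-+0.2<1.$$

Both sides of the equality then vanish. $\square$

**Lemma 4.** *If $\|\nabla\bar f(x)\|<\frac12$, then $\bar f(x)\le-0.98WM$.*

*Proof. Step 1: $\|z\|<R$.* On $\|z\|\le2R$, we have $|\bar E_s|\le C(km+\sqrt kR)$ and $\|\nabla_z\bar E_s\|\le C\sqrt{km}$. Also $\|\nabla\chi\|\le C/R$. Hence, everywhere,

$$\|\nabla_z\bar f-z\|\le C(\sqrt{km}+km/R)\le R-1,$$

by the choice of $C_2$. This rules out $\|z\|\ge R$.

*Step 2: $q_s\ge\frac12$ implies $q_s\ge\frac34$.* Treat $q_s\in[\frac12,1]$ as a separate variable. By (7) and the choice of $C_3$,

$$\partial\bar f/\partial q_s\le-W/100+C(km+\sqrt kR)\le-2k.$$

Fix $l$ and let $b=\theta_{sl}p_{sl}$. Since $\bar E_s$ is nondecreasing in $b$, the total derivative of $\bar f$ in $b$ is at most $b-2\phi'(b)$. This is at most $-\frac34$ whenever $b\le\frac34$. So $b>\frac34$ for every $l$, and $q_s\ge\frac34$.

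*Step 3: every $q_s\ge\frac34$.* Otherwise, take the first $s$ with $q_s<\frac12$. By Step 2, $w_s=1$ and all other weights vanish. Thus $\nabla_z\bar f=z-\nabla_z\bar E_s$.

Fix $l$, and suppose $j\le m+1$ is the first index with $b_j\le2$. Every term of $\bar E_s$ is nondecreasing in every $b_j$, and $g(b_{j-1})=1$ if $j>1$. Note that $r-\Phi'(r)\le-1$ for all $r\le2$.

- If $j=1$, then $\langle\nabla_z\bar f,u_1\rangle\le b_1-3\le-1$.
- If $1<j\le m$, then $\langle\nabla_z\bar f,u_j\rangle\le b_j-\Phi'(b_j)\le-1$.
- If $j=m+1$, the weights are locally constant in $p_s$, and $\psi(q_s)$ is nondecreasing in $b_j$. So $\partial\bar f/\partial b_j\le b_j-\Phi'(b_j)\le-1$.

Each case gives $\|\nabla\bar f\|\ge1/\sqrt2$. Therefore $\theta_{sl}p_{sl}>2$ for all $l$. Then $q_s=1$, a contradiction.

*Step 4: the value.* All weights now vanish. They are nonnegative, so their gradients vanish too. Hence $\nabla_z\bar f=z$, and $\partial\bar f/\partial p_{sl}=p_{sl}$ whenever $|p_{sl}|\ge1$. It follows that $\|z\|<1$ and all $|p_{sl}|<1$. Consequently,

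$$\bar f(x)\le(Mk+1)/2-0.99WM\le-0.98WM.\qquad\square$$

In the next two lemmas, probabilities include the draw of the instance. We condition on the algorithm's randomness and the participation schedule, which are independent of that draw.

**Lemma 5** (Homogeneous run). *On $(f,\dots,f)$, the output lies in $\mathcal U$ with probability at least $1-10^{-3}$.*

*Proof.* Run the algorithm on $(\bar f,\dots,\bar f)$, and condition also on $\theta$ and all the $u$'s. The queries and the output are now fixed.

Given $\theta$, the normalized $u$'s and $v$'s of a stage form a uniform orthonormal family. So each $v_{slj}/\|v_{slj}\|$ is conditionally uniform on the unit sphere of a subspace of dimension $D-km\ge d/4$.

A uniform unit vector $v\in\mathbb R^r$ satisfies $\mathbb P(|v_1|\ge t)\le2e^{-rt^2/2}$. For fixed $\|z\|\le2R$, this gives

$$\mathbb P\big(|\langle v_{slj},z\rangle|\ge\eta_1/10\big)\le2\exp\Big(-\frac{d\eta_1^2}{6400R^2}\Big)\le2\exp\Big(-\frac{C_4\Lambda}{6400C_2^2}\Big).$$

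There are at most $e^{4\Lambda}$ pairs of a point and a vector $v_{slj}$. For large $C_4$, all points of the run lie in $\mathcal U$ with probability at least $1-10^{-3}$. On this event, Lemma 3 and induction over the queries show that the runs on $f$ and $\bar f$ coincide. $\square$

**Lemma 6** (Heterogeneous run). *On $(f_1,\dots,f_N)$, the output satisfies $f(\hat x)\ge-0.02WM$ with probability at least $1-10^{-3}$.*

*Proof.* Condition also on the orthonormal families.

*One stage.* Fix a stage $s$ and a set $I$ of at most $n_0$ clients. We claim that any point determined by earlier stages and the rows $(\xi_{isl})_{i\in I,\,l\in[k]}$ satisfies

$$\mathbb P(q_s\ge\tfrac14)\le2e^{-k/288}. \tag{9}$$

Reveal the entries of one column in $I$ in order. After $j$ entries, of which $t$ are positive, the next is positive with probability $(N(1\pm\nu)/2-t)/(N-j)$ under $\theta_{sl}=\pm1$. Since $j<N/500$, both probabilities lie in $[\frac14,\frac34]$ and differ by at most $\frac{500}{499}\nu$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is at most $6\nu^2$. By the chain rule and Pinsker's inequality, the two laws of the revealed column are within total variation distance $\sqrt{3n_0\nu^2}\le\frac1{12}$.

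Given the rows, the signs $\theta_{sl}$ are independent. Let $\mu_l$ be their conditional means. The $|\mu_l|$ are IID, and $\mathbb E|\mu_l|$ equals the distance just bounded. We have

$$q_s\le\frac1k\sum_l(\theta_{sl}-\mu_l)\phi(p_{sl})+\frac1k\sum_l|\mu_l|.$$

By Hoeffding's inequality, applied conditionally on the rows and earlier stages, the first average reaches $\frac1{12}$ with probability at most $e^{-k/288}$. The second reaches $\frac16$ with probability at most $e^{-k/72}$. This proves (9).

*All stages.* Let $f_i^{[s]}$ be (5) with $q_r$ replaced by $0$ for all $r\ge s$. This makes $w_r=0$ for $r>s$. So $f_i^{[s]}$ depends only on stages before $s$ and on row $i$ of stage $s$. It agrees with $f_i$ near any point at which $q_r<\frac14$ for all $r\ge s$.

Divide the rounds into windows $1,\dots,M_0$ of at most $B$ rounds each. Consider the modified run that answers queries in window $s$ using $f_i^{[s]}$.

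A query in window $s$ depends on stage $s$ only through the rows of its own client and of the clients active earlier in that window. This is a fixed set of at most $(B-1)S+1\le n_0$ rows. The query does not depend on later stages. So (9) applies to it for each stage $r\ge s$, with $I=\emptyset$ if $r>s$. It also applies to the output for every $r>M_0$.

A union bound shows that all these values $q_r$ are below $\frac14$, except with probability $2e^{3\Lambda-k/288}\le10^{-3}$. On that event, the true and modified runs coincide by induction. Then (6) gives $f(\hat x)\ge-W(1+M_0)\ge-0.02WM$. $\square$

### C.3 PROOF OF THEOREM 3

**Scaling.** Suppose $M_0\ge1$ and $T\le M_0B$. Define

$$\tilde f_i(x)=\frac\Delta{\Delta_0}f_i(x/\varrho),\qquad\varrho^2=\frac{\Delta L_0}{\Delta_0L}.$$

By Lemma 2, this instance satisfies Assumptions 1 and 2. Gradients are multiplied by $\sqrt{\epsilon H/(L_0\Delta_0)}$. Since $L_0\Delta_0=C(1+A)\Lambda^4M_0$, this factor is at least $100\sqrt\epsilon$ for small $c_1$. Lemmas 5 and 6 apply to the correspondingly rescaled algorithm.

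In the homogeneous run, Markov's inequality gives $\|\nabla f(\hat x/\varrho)\|<\frac12$ except with probability $4\cdot10^{-4}$. By Lemmas 3–5,

$$\tilde f(\hat x_{\rm hom})\le-\tfrac{0.98}{1.01}\Delta\le-0.95\Delta,$$

except with probability $1.4\cdot10^{-3}$. By Lemma 6, $\tilde f(\hat x_{\rm het})\ge-0.02\Delta$ except with probability $10^{-3}$.

The two failure probabilities sum to less than $0.01$ on average over the instance, hence also for some fixed instance. So the conclusion of the theorem holds whenever $M_0\ge1$ and $T\le M_0B$.

It remains to treat the three terms of $\mathcal T$. Admissible values of $\nu$ are spaced $2/N$ apart, so the choices below exist for $N\ge6400$.

**The term $H$.** Take $\nu\in[\frac1{80},\frac1{40}]$. Then $A\le80$ and $B\ge1$. Since $H\ge C_0\Lambda^4$, we have $M_0\ge1$ and $M_0B\gtrsim H/\Lambda^4$.

**The term $N/S$.** Suppose $T\le10^{-3}N/S$. Draw a uniform client $i^*$ and a uniform unit vector $u$, and use the instance

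$$f_i(x)=\tfrac L2\|x\|^2-N\sqrt{2L\Delta}\,\langle u,x\rangle\,\mathbf 1[i=i^*].$$

Here $f(0)=0$ and $f+\Delta=\|\nabla f\|^2/(2L)$. By Markov's inequality, $f(\hat x_{\rm hom})\le-0.95\Delta$ except with probability $10/H$.

Client $i^*$ is ever active with probability at most $10^{-3}$. Otherwise, the heterogeneous run equals the run on $f_i=\frac L2\|x\|^2$, whose output is independent of $u$. For fixed $x\ne0$, we have $f(x)\ge-\Delta\langle u,x\rangle^2/\|x\|^2$, and the ratio $\langle u,x\rangle^2/\|x\|^2$ has mean $1/d$. So $f(\hat x_{\rm het})\ge-0.05\Delta$ except with probability $10^{-3}+20/d$. For large $C_0$, averaging again yields a fixed instance as required.

**The main term.** Take $\nu\in[N^{-1/2},2N^{-1/2}]$. Then $B\gtrsim N/S$ and $A\lesssim\Lambda^{3/2}\sqrt{N/d}$. If $M_0\ge1$, then

$$M_0B\gtrsim\frac NS\cdot\frac{H\min\{1,\sqrt{d/N}\}}{\Lambda^6}=\frac{\sqrt{N\min\{N,d\}}}{S}\cdot\frac H{\Lambda^6}.$$

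If $M_0=0$, the right-hand side is $O(N/S)$, and the preceding case covers it.

One of the three terms is at least $\mathcal T/3$. Choosing $c_0$ small enough proves the theorem. $\square$

Finally, we verify the heterogeneity bound stated in §5. In (5),

$$f_i-f=-3\chi\sum_sw_s\sum_l(A\xi_{isl}-\eta_1\theta_{sl})y_{sl1}.$$

By (7), its gradient has norm $O(A\sqrt kR)=O(\Lambda^3\sqrt{N/d})$. When $M_0\ge1$, scaling multiplies gradients by $\Theta(\sqrt\epsilon)$, which gives the stated bound.
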